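# Exact Fixed-Time Frequency Restoration and SoC Balancing by Batteries Alone: A Graph Criterion for Lightly Loaded Lossless AC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the batteries of an islanded ac microgrid can, on their own, return every bus exactly to nominal frequency and equalize their states of charge (SoC) in a fixed time. We use the nonlinear, lossless, first-order droop model with positive damping at every bus. Renewable inverters and loads receive no secondary control. We prove that a settling time valid for all sufficiently light loads exists if and only if the network has no nontrivial balanced partition, a condition that can be tested in polynomial time. Under this condition a distributed controller succeeds with finitely many events. It uses the network parameters and exact measurements at the batteries, but not the load. It covers any given compact subset of the region of attraction, and all initial states if the network is radial. If the condition fails, the worst-case settling time of every controller diverges at least logarithmically as the load tends to zero. When load and state are known, we also show that one battery suffices for exact restoration at almost every feasible load on any connected network. Set-point limits are respected. Transient limits on SoC and output power are not imposed.

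## I. Introduction

Droop control synchronizes the inverters of an islanded microgrid, but leaves a frequency offset [2]. Battery energy storage systems (BESSs) can remove the offset, and their SoC should be equalized in the process. Yu, Lu, Lai and Chai [1] seek to do both by controlling only the BESSs, with event-triggered communication and a settling time independent of the initial state.

The analysis in [1] concerns the battery set-points and an SoC estimate computed from them. The physical frequencies obey a network equation in which the renewable inverters remain under droop control. Once the set-points have settled, that equation converges only asymptotically. Later finite-time designs [3], [4] act on each unit whose frequency they restore. The physical question behind [1] therefore remains: *on which networks can the batteries alone bring every bus exactly to nominal frequency in a fixed time?*

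Earlier work supplies an obstruction. An equitable partition that isolates the actuators makes linear consensus dynamics uncontrollable [5], [6]. It also gives invariant cluster states in oscillator networks [8]. For linear dynamics the converse is false, even on paths [7]. Linear controllability does hold for generic line weights [10], but this says nothing about a given network.

For nonlinear networks with inertia, sufficient conditions for the Lie rank condition are obtained by propagating control outward from the actuated nodes [11], [12]. The rank condition alone does not allow an equilibrium to be reached. First-order sinusoidal coupling has a further difficulty. It generates Möbius transformations, which create conserved quantities [13], [14], and further families of these have recently been found [15]. To our knowledge, no necessary and sufficient graph condition for exact controllability of such networks was known.

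The contributions are as follows, all for the lossless damped model of Section II.

1) Fixed-time restoration and SoC balancing, uniformly over all sufficiently light loads, is possible exactly when there is no nontrivial balanced partition (Theorem 1). The converse that fails for the linearized grid is thus true for the nonlinear one.

2) The positive half is achieved by one distributed controller with finitely many events and a positive dwell time. It needs the network parameters, a common clock and exact measurements at the batteries only.

3) With known load and state, every connected network can be restored exactly at almost every feasible load. If a nontrivial balanced partition exists, the optimal worst-case settling time is $\Theta(\log(1/\epsilon))$ at load level $\epsilon\to0$, in almost every load direction (Theorem 2). On a radial network with one battery, restoration from nearby states at *every* feasible load, with line angles within $90^\circ$, is possible only for a chain fed from one end (Theorem 3).

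Section II formulates the problem. Section III contains the results and proofs. Section IV works out three cases, and Section V concludes.

## II. Preliminaries

### A. Notation, Graph Partitions, and Lie Rank

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\mathbf 1$ be the vector of ones, and let $\|\cdot\|$ be the maximum norm. Write $\partial_j=\partial/\partial\theta_j$ and $\partial_C=\sum_{j\in C}\partial_j$. Analytic means real analytic.

A *grid* is a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with line weights $a_{jk}=a_{kj}>0$, bus constants $D_j>0$, and a nonempty set $\mathcal B$ of battery buses. We put $a_{jk}=0$ if there is no line, and
$$\mathcal N=\mathcal V\setminus\mathcal B,\qquad D=\operatorname{diag}(D_j),\qquad w_{jk}=a_{jk}/D_j,\qquad w_{jC}=\sum_{k\in C}w_{jk}.$$
The grid is *radial* if its graph is a tree.

**Definition 1:** A partition $\Pi$ of $\mathcal V$ is *balanced* if every battery is a cell by itself, and $w_{jC}=w_{kC}$ whenever $j,k$ share a cell and $C$ is any other cell. The partition into singletons is *trivial*. The grid is *separated* if it has no nontrivial balanced partition. We write
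$$\Delta_\Pi=\{\theta\in\mathbb T^n:\ \theta_j=\theta_k\text{ whenever }j,k\text{ share a cell}\}.$$

These are the externally equitable partitions of [6], [8], with weights $w_{jk}$. They are found by colour refinement, as in [9]. Start from the battery singletons and the cell $\mathcal N$, and repeatedly split a cell according to the values $w_{jC}$ for another cell $C$. By induction, every balanced partition refines every stage. The process stops at a balanced partition after fewer than $n$ splits, and the grid is separated exactly when this partition is trivial.

A family of vector fields has *full rank* at a point if the fields and their iterated Lie brackets span the tangent space there. The *orbit* of a point is the set reached by following the fields forward and backward in time.

### B. Dynamic Modeling of the Microgrid

Let $\theta_j$ be the phase of bus $j$ in a frame rotating at nominal frequency, so that $\dot\theta_j$ is its frequency deviation. Lines are lossless and voltage magnitudes are constant. Bus $j$ injects the power $P_j(\theta)=\sum_k a_{jk}\sin(\theta_j-\theta_k)$ into the network. The model is
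$$D_j\dot\theta_j=p_j+u_j-P_j(\theta)\quad(j\in\mathcal V),\qquad E_b\dot s_b=p_b-P_b(\theta)\quad(b\in\mathcal B).\tag{1}$$

The constant vector $p\in\mathbb R^n$ is local generation minus local demand, and we call it the *load*. We have $u_j=0$ on $\mathcal N$. The battery set-points $(u_b)$ lie in $U=\prod_b[P_b^{\rm cha},P_b^{\rm dis}]$, where $P_b^{\rm cha}<0<P_b^{\rm dis}$. Battery $b$ has capacity $E_b>0$, SoC $s_b$ and output $P_b-p_b$. At an inverter, $D_j$ is the inverse droop coefficient.

This follows the model of [1], with two changes. The SoC integrates the actual output rather than the set-point. A load either sits at an inverter bus or has frequency damping $D_j>0$, as in [16].

The phase equation has control directions $\partial_b$, $b\in\mathcal B$, and drift
$$f^p=\sum_j\Big(p_j/D_j+\sum_k w_{jk}\sin(\theta_k-\theta_j)\Big)\partial_j.$$
The SoC imbalance $\sigma_b=s_b-\sum_cE_cs_c/\sum_cE_c$ lies in $H=\{\sigma:\sum_bE_b\sigma_b=0\}$. The *state* is $x=(\theta,\sigma)\in\mathbb T^n\times H$, and $d$ denotes its dimension. The dynamics commute with a common rotation of all phases.

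### C. Exact Frequency Restoration and SoC Balancing

Nominal frequency and equal SoC can persist only at the set-points
$$u_b^*(p)=-E_b\,\mathbf 1^Tp\Big/\sum_cE_c .$$
A load is *feasible* if $u^*(p)\in\operatorname{int}U$ and $P(\theta^*)=p+u^*(p)$ for some $\theta^*\in\mathbb R^n$ with $|\theta_j^*-\theta_k^*|<\pi/2$ on every line.

On this convex set of phases, the Jacobian of $P$ is the Laplacian $L(\theta)$ with positive weights $a_{jk}\cos(\theta_j-\theta_k)$. Modulo constants, $P$ is therefore an analytic diffeomorphism onto an open subset of $\mathbf 1^\perp$. So the feasible loads form an open set containing $0$. With the normalization $\mathbf 1^T\theta^*=0$, the map $\theta^*(p)$ is analytic and $\theta^*(0)=0$.

**Definition 2:** The grid is *restored* when its state lies in
$$\mathcal Z_p=\{(\theta^*(p)+c\mathbf 1,\,0):c\in\mathbb R\}.$$

Holding $u^*(p)$ from then on keeps every bus at nominal frequency and all SoC equal. We write $x^*(p)=(\theta^*(p),0)$.

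Let $\mathcal A_p\subset\mathbb T^n$ be the region of attraction of the circle $\theta^*(p)+\mathbb R\mathbf 1$ under $u\equiv u^*(p)$. It is open. Let $\mathcal W_p\supset\mathcal A_p$ be the interior of its closure.

A *schedule* is a finite sequence of constant set-points in $\operatorname{int}U$, each held for a positive time. A set of states is *uniformly restorable* if all its points are restored by schedules whose total duration and number of pieces have common upper bounds, and whose piece lengths have a common positive lower bound.

In a *finite-event controller*, the batteries share a clock and a connected communication graph. They know $a,D,E,U$, but not the load or the state. At finitely many instants, called events, each battery may measure its own phase, output and SoC, exchange messages, and change its set-point. Measurements and messages are exact, and communication and computation take no time.

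## III. Main Results

### A. Invariant Sets of the Phase Dynamics

We use two classical results.

**Lemma 1:** Consider a family of analytic vector fields on an $m$-dimensional analytic manifold.

(a) [17] Each orbit is a connected immersed analytic submanifold. Its tangent space at each point is spanned by the fields and their iterated brackets.

(b) [18] Suppose the family has full rank at $x$, and let $\rho>0$. There are $m$ members of the family and positive durations with sum below $\rho$ such that the point reached from $x$ by following them in turn has invertible derivative with respect to the durations.

**Lemma 2** ([19], [20])**:** Consider $\dot x=F(x)+\sum_bu_bG_b$ near $0\in\mathbb R^m$, with $F$ analytic and odd, each $G_b$ constant, and $u$ restricted to a neighborhood of $0$. If $\{F,G_b\}$ has full rank at $0$, then for every $T>0$ the set reachable from $0$ within time $T$ contains a neighborhood of $0$.

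The next lemma is the central step. It starts from the layer-by-layer bracket method of [11], [12] and the Möbius action of [13], [14]. That action has only three dimensions, so it cannot by itself move many buses independently. We use it instead to contract a whole layer to a point, where invariance forces a linear structure.

**Lemma 3:** Let $\Sigma\subset\mathbb T^n$ be a nonempty compact set that is a disjoint union of connected immersed analytic submanifolds, called leaves. Assume that:

- every leaf is dense in $\Sigma$;
- the tangent spaces of the leaves have constant dimension and vary continuously on $\Sigma$;
- $f^p$ and all $\partial_b$, $b\in\mathcal B$, are tangent to the leaves.

Then $\Sigma=\Delta_\Pi$ for a balanced partition $\Pi$ on whose cells $p_j/D_j$ is constant, and the leaves have the same dimension as $\Delta_\Pi$.

*Proof:* Let $\mathfrak g$ be the set of analytic vector fields on $\mathbb T^n$ that are tangent to all leaves. It is closed under brackets and under multiplication by analytic functions. A trajectory of such a field that meets $\Sigma$ stays in a leaf for a short time. Since $\Sigma$ is closed, the flow preserves $\Sigma$.

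Define $\Pi$ by putting $j,k$ in one cell when $\theta_j=\theta_k$ throughout $\Sigma$. Write $\theta_C$ for the common phase of a cell. Call a cell $C$ *free* if $\partial_C\in\mathfrak g$. Each battery is a free singleton cell. Let $Z$ be the union of the cells that are not free, and suppose $Z\ne\emptyset$.

*Step 1: A Möbius action inside $Z$.* Tangent vectors to the leaves have equal components on each cell. We can therefore delete the components outside $Z$ from any field in $\mathfrak g$ and remain in $\mathfrak g$.

By connectivity, there is a free cell $C$ such that $w_j:=w_{jC}$ is positive for some $j\in Z$. On $\Sigma$, the $Z$-parts of $[\partial_C,f^p]$ and $-[\partial_C,[\partial_C,f^p]]$ are
$$\sum_{j\in Z}w_j\cos(\theta_C-\theta_j)\partial_j,\qquad \sum_{j\in Z}w_j\sin(\theta_C-\theta_j)\partial_j .$$
Combining them with coefficients $\pm\cos\theta_C$ and $\sin\theta_C$ shows that $\mathfrak g$ contains
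$$X=\sum_{j\in Z}w_j\cos\theta_j\,\partial_j,\qquad Y=\sum_{j\in Z}w_j\sin\theta_j\,\partial_j,\qquad R=[X,Y]=\sum_{j\in Z}w_j^2\,\partial_j .$$

The operator $[R,[R,\cdot]]$ multiplies the $j$th component of $X$ and of $Y$ by $-w_j^4$. Fix a positive value $w$ among the $w_j$, and let $S=\{j\in Z:w_j=w\}$. Applying a Lagrange interpolation polynomial in this operator, and then taking one more bracket, gives
$$\sum_{j\in S}\cos\theta_j\,\partial_j,\qquad\sum_{j\in S}\sin\theta_j\,\partial_j,\qquad\partial_S\quad\in\ \mathfrak g.\tag{2}$$

*Step 2: Contraction.* The flow of $\partial_S$ gives a point of $\Sigma$ with $\theta_j\ne\pi$ for all $j\in S$. The flow of $-\sum_{j\in S}\sin\theta_j\,\partial_j$ drives these phases to zero and fixes the others. Since $\Sigma$ is closed, it contains a point $o$ with $\theta_j=0$ for all $j\in S$.

Near $o$, use the coordinates $\eta_j=\tan(\theta_j/2)$ for $j\in S$, and let $y$ denote the other phases, centered at $o$. Then $(1+\cos\theta_j)\partial_j$, $\sin\theta_j\,\partial_j$ and $(1-\cos\theta_j)\partial_j$ become $\partial_{\eta_j}$, $\eta_j\partial_{\eta_j}$ and $\eta_j^2\partial_{\eta_j}$. By (2), the leaf through $o$ is tangent to
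$$\sum_{j\in S}\partial_{\eta_j},\qquad\sum_{j\in S}\eta_j\partial_{\eta_j},\qquad\sum_{j\in S}\eta_j^2\partial_{\eta_j}.\tag{3}$$

The middle field generates the scalings $(\eta,y)\mapsto(e^t\eta,y)$, which fix $o$. Hence the tangent space at $o$ splits as $V_1\oplus V_2$, with $V_1$ in the $\eta$-space and $V_2$ in the $y$-space. Write $\eta=\eta'+\eta''\in V_1\oplus V_1^\perp$ and $y=y'+y''\in V_2\oplus V_2^\perp$. A small piece of the leaf around $o$ is an analytic graph
$$\eta''=\phi(\eta',y'),\qquad y''=\psi(\eta',y')$$
over a product of balls.

Tangency of the middle field gives Euler's identities $(\partial_{\eta'}\phi)\eta'=\phi$ and $(\partial_{\eta'}\psi)\eta'=0$. Thus $\phi$ is linear in $\eta'$, and $\psi$ does not depend on $\eta'$. Each slice $y'=\text{const}$ of the piece therefore has constant $y$, and is a neighborhood of zero in a linear subspace $V(y')\subset\mathbb R^S$. This subspace varies continuously with $y'$.

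*Step 3: A new free cell.* The fields (3) have no $y$-component, so they are tangent to the slices. Hence $V(y')$ contains $\mathbf 1$ and is closed under componentwise squaring. By polarization, it is a unital subalgebra of $\mathbb R^S$. It therefore consists of the vectors that are constant on the blocks of some partition of $S$. There are finitely many partitions, so by continuity the partition does not depend on $y'$.

Let $C'$ be a block. On our piece of the leaf, the phases in $C'$ coincide and $\partial_{C'}$ is tangent. Both facts extend to the whole leaf by analyticity, and to $\Sigma$ by density and continuity. Since $\partial_{C'}$ is tangent, no phase outside $C'$ is identically equal to those inside. So $C'$ is a free cell contained in $Z$, a contradiction.

*Step 4: Conclusion.* All cells are free. The flows of the fields $\partial_C$ act transitively on $\Delta_\Pi\supset\Sigma$, so $\Sigma=\Delta_\Pi$ and the dimensions agree. For $j,k$ in one cell $C_0$, tangency of $f^p$ gives
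$$\frac{p_j}{D_j}-\frac{p_k}{D_k}+\sum_{C\ne C_0}(w_{jC}-w_{kC})\sin(\theta_C-\theta_{C_0})=0\quad\text{on }\Delta_\Pi .$$
The cell phases are independent, so every coefficient vanishes. ∎

**Lemma 4:** Suppose that the grid is separated, or that the numbers $p_j/D_j$ are distinct. Then $\{f^p\}\cup\{\partial_b\}_{b\in\mathcal B}$ has full rank at every point of $\mathbb T^n$.

*Proof:* The set where the rank is deficient is closed, and it is a union of orbits by Lemma 1(a). If it is nonempty, compactness and Zorn's lemma give a minimal nonempty closed union of orbits $\Sigma$ inside it. By minimality, each orbit in $\Sigma$ is dense in $\Sigma$.

The rank is constant on orbits and lower semicontinuous, so it is constant on $\Sigma$. The tangent spaces of the orbits then vary continuously on $\Sigma$. Lemma 3 gives $\Sigma=\Delta_\Pi$ with $\dim\Delta_\Pi<n$. So $\Pi$ is nontrivial and balanced, with $p_j/D_j$ constant on its cells. This contradicts either hypothesis. ∎

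### B. Restoration with Finitely Many Events

For a feasible load $p$, call $(p,x)$ *regular* if some schedule takes $x$ into $\mathcal Z_p$ and its endpoint has surjective derivative with respect to the set-points and durations. Let $\mathcal S$ be the set of regular pairs. It is invariant under common rotations, and has two further properties.

- **(S1)** $\mathcal S$ is open. Near each of its points, restoring schedules can be chosen continuously in $(p,x)$, with a fixed number of pieces. This is the implicit function theorem. On a compact subset of $\mathcal S$, the bounds on duration, number of pieces and piece length can therefore be taken uniform.
- **(S2)** If a schedule takes $x$ to $x'$ at load $p$, and $(p,x')\in\mathcal S$, then $(p,x)\in\mathcal S$.

**Lemma 5:** The pair $(p,x^*(p))$ is regular in each of the following cases.

(a) The grid is separated and $p=0$.

(b) The load $p$ is feasible, and no nonzero solution of $L(\theta^*(p))v=\lambda Dv$, $\lambda\in\mathbb R$, vanishes on $\mathcal B$.

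*Proof:* Put $L=L(\theta^*(p))$. The linearization $\dot\xi=A\xi+G\mu$ at $(x^*,u^*)$, with $\xi=(\vartheta,\sigma)$ and $\mu_j=0$ on $\mathcal N$, reads
$$D\dot\vartheta=\mu-L\vartheta,\qquad \dot\sigma_b=-\frac{(L\vartheta)_b}{E_b}+\frac{\sum_{c\in\mathcal B}(L\vartheta)_c}{\sum_{c\in\mathcal B}E_c}.$$

The matrix $[A\ \ G]$ is onto. Indeed, given $(\alpha,\beta)\in\mathbb R^n\times H$, put $z_j=-D_j\alpha_j$ on $\mathcal N$ and $z_b=E_b(\gamma-\beta_b)$ on $\mathcal B$. Choose $\gamma$ so that $\mathbf 1^Tz=0$. Then solve $L\vartheta=z$ and take $\mu_b=D_b\alpha_b+z_b$.

Let $\mathcal C$ be the controllable subspace. The map that $A$ induces on the quotient by $\mathcal C$ is onto, hence invertible. Therefore
$$\{0\}\times H\subset\ker A\subset\mathcal C.\tag{4}$$
The eigenvalues of $A$ are real and nonpositive. In particular, sampling with period one and zero-order hold does not change $\mathcal C$.

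In case (b), the Hautus test shows that $\mathcal C$ projects onto the phase space $\mathbb R^n$. By (4), $\mathcal C$ is the whole space. The schedule that holds $u^*$ for $d$ pieces of unit length then has surjective derivative with respect to its set-points.

In case (a), we have $x^*=0$ and $u^*=0$. The span of the brackets at $0$ contains $\mathcal C$, and it projects onto $\mathbb R^n$ by Lemma 4. By (4), the full system has full rank at $0$. Its drift is odd. By Lemma 2, controls in $\frac12U$ reach every point of a ball $O$ around $0$.

We finish with the standard argument for normal self-reachability (cf. [21]). Lemma 1(b), applied to the time-reversed system, gives $x'\in O$ and a schedule from $x'$ to $0$ whose derivative with respect to the durations is invertible. Thus $(0,x')\in\mathcal S$. Approximate a control from $0$ to $x'$ in $L^1$ by a schedule. Its endpoint is close to $x'$, so (S1) and (S2) give $(0,0)\in\mathcal S$. ∎

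**Lemma 6:** Let $p$ be feasible.

(a) From every state in $\mathcal A_p\times H$, schedules reach points arbitrarily close to $\mathcal Z_p$.

(b) If $(p,x^*(p))\in\mathcal S$, then $\{p\}\times\mathcal A_p\times H\subset\mathcal S$. Under either hypothesis of Lemma 4, the same holds with $\mathcal W_p$ in place of $\mathcal A_p$.

*Proof:* (a) Hold $u^*$ until the phases are within a small distance $\rho$ of the circle of equilibria. Let $\sigma^1$ be the imbalance at that time. Then hold $u_b=u_b^*+E_b\sigma_b^1/\ell$ for a long time $\ell$.

The offsets sum to zero, so $\sum_jD_j\theta_j$ stays constant in a lift to $\mathbb R^n$. On its level set, the unperturbed equilibrium is exponentially stable. For large $\ell$, the phases therefore remain within $O(\rho)$ of it throughout.

By (1), $E_b\dot s_b=D_b\dot\theta_b-u_b$. So $s_b$ changes by $-\ell u_b^*/E_b-\sigma_b^1+O(\rho)$. The first term is the same for all batteries, and the final imbalance is $O(\rho)$.

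(b) By (S1) and rotation invariance, all states near $\mathcal Z_p$ are regular for $p$. Part (a) and (S2) give the first claim. From $\theta\in\mathcal W_p$, Lemmas 4 and 1(b) show that short schedules reach a nonempty open subset of $\mathcal W_p$. This subset meets $\mathcal A_p$, and (S2) applies again. ∎

### C. Distributed Fixed-Time Control

It remains to obtain the load and the state from the batteries' own measurements. We combine Lemma 3 with Sussmann's arguments for minimal realizations and universal inputs [22], [23]. We also need two facts.

- **(F1)** A nonempty real algebraic set is an analytic submanifold near at least one of its points [24].
- **(F2)** A decreasing sequence of zero sets of analytic functions on an analytic manifold is eventually constant on every compact set [25].

**Lemma 7:** Let the grid be separated, and let $\varepsilon,\rho>0$. There is a schedule of duration below $\rho$, called the *probe*, with the following property. The battery phases and outputs at the ends of its pieces determine $(p,\theta(0))$ among all $\|p\|\le\varepsilon$ and $\theta(0)\in\mathbb T^n$.

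*Proof:* A *word* $\alpha$ is a schedule whose durations may be any real numbers. Let $\Phi^p_\alpha$ be the resulting diffeomorphism of $\mathbb T^n$. By Lemma 4, these maps act transitively for every $p$. Put $h^p(\theta)=(\cos\theta_b,\sin\theta_b,P_b(\theta)-p_b)_{b\in\mathcal B}$. Fix two loads $p,p'$, and suppose that
$$\mathcal I=\{(\theta,\theta'):h^p(\Phi^p_\alpha\theta)=h^{p'}(\Phi^{p'}_\alpha\theta')\text{ for all words }\alpha\}$$
is nonempty. This set is closed and invariant under all maps $\Phi_\alpha^p\times\Phi_\alpha^{p'}$. We first show that $p=p'$ and that $\mathcal I$ is the diagonal.

*Step 1: $\mathcal I$ is an analytic submanifold.* Fix $\theta$ such that $\mathcal Y=\{\theta':(\theta,\theta')\in\mathcal I\}$ is nonempty. By analyticity, $\mathcal Y$ is defined by prescribing all iterated Lie derivatives of $h^{p'}$. These are trigonometric polynomials, so $\mathcal Y$ is algebraic in the variables $\cos\theta_j',\sin\theta_j'$.

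Moreover, $\mathcal Y$ is a full class of mutually indistinguishable states for the load $p'$. The maps $\Phi_\alpha^{p'}$ permute these classes. By transitivity, any point of $\mathcal Y$ can be sent to any other by an analytic diffeomorphism that preserves $\mathcal Y$. By (F1), $\mathcal Y$ is an analytic submanifold.

By Lemma 1(b), there are words $\alpha(t)$, with $t$ in an open set $J\subset\mathbb R^n$, such that $t\mapsto\Phi^p_{\alpha(t)}\theta$ is a diffeomorphism onto an open set $O$. The diffeomorphism
$$(t,\theta')\mapsto(\Phi^p_{\alpha(t)}\theta,\ \Phi^{p'}_{\alpha(t)}\theta')$$
carries $J\times\mathcal Y$ onto $\mathcal I\cap(O\times\mathbb T^n)$. By invariance and transitivity, $\mathcal I$ is an analytic submanifold everywhere.

*Step 2: $\mathcal I$ is the diagonal.* Glue two copies of the grid along $\mathcal B$, with loads $p$ on $\mathcal N$ and $p'$ on its copy $\mathcal N'$. Battery phases agree on $\mathcal I$, so $\mathcal I$ lies in the phase torus of this doubled grid.

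By invariance, the paired dynamics are tangent to $\mathcal I$ for every set-point. Taking differences shows that the battery directions are tangent. The drift of the doubled grid differs from the paired dynamics only in battery components, so it is tangent too. By Lemma 3 with a single leaf, each component of $\mathcal I$ equals $\Delta_\Pi$ for a balanced partition $\Pi$ of the doubled grid.

By transitivity, this component projects onto each copy of $\mathbb T^n$. So no cell contains two buses from the same copy. We claim that every $j\in\mathcal N$ shares its cell with a bus of $\mathcal N'$.

- Suppose $j$ is adjacent to a battery. If $j$ were alone in its cell, varying $\theta_j$ would change that battery's output in the first copy only.
- Suppose $j$ is adjacent to some $k\in\mathcal N$ whose cell is $\{k,l'\}$. The cell $C$ of $j$ satisfies $w_{l'C}=w_{kC}>0$, so it contains a bus of $\mathcal N'$.

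Connectivity proves the claim.

The cells thus define a permutation $g$ of $\mathcal V$ that fixes $\mathcal B$. Balance gives $w_{g(k)g(j)}=w_{kj}$ for $k\in\mathcal N$ and $j\in\mathcal V$. The cycles of $g$ then form a balanced partition of the original grid, so $g$ is the identity. Hence $\theta=\theta'$ on $\mathcal I$. Lemma 3 gives $p=p'$ on $\mathcal N$, and equality of the outputs gives it on $\mathcal B$.

*Step 3: One probe suffices.* Any two distinct pairs $(p,\theta)$ and $(p',\theta')$ are therefore distinguished by some word. By analyticity in the durations, they are distinguished by arbitrarily short schedules.

Start with the empty schedule. Suppose the current schedule gives the same samples for two distinct pairs with $\|p\|,\|p'\|\le\varepsilon$. The pairs are still distinct at its end, so we can append a schedule that distinguishes them. Make the $k$th extension shorter than $2^{-k}\rho$.

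The pairs with equal samples form the zero set of an analytic function. Each extension strictly decreases this set inside a fixed compact set. By (F2), the process stops. ∎

**Algorithm 1** (run by every battery)

1. Apply the probe, recording phase and output at the end of each piece.
2. Flood these samples and the current SoC over the communication graph.
3. Compute the unique consistent load $p$ and current state $x$.
4. Apply the restoring schedule for $(p,x)$, selected by a rule agreed in advance.
5. Hold $u^*(p)$.

**Theorem 1:** Consider the microgrid (1).

(a) Suppose the grid is separated, and let $K\subset\mathcal W_0\times H$ be compact. There are $\varepsilon,T,N,\tau>0$ and one finite-event controller that restores the grid by time $T$, for every load with $\|p\|\le\varepsilon$ and every initial state in $K$. It uses at most $N$ events, at least $\tau$ apart. If the grid is radial, then $\mathcal W_0=\mathbb T^n$, so $K$ may include all phases and all SoC values in $[0,1]$.

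(b) Suppose $\Pi$ is a nontrivial balanced partition. There are $c_0,\Lambda>0$ such that, for all sufficiently small $p$, restoration at time $T$ by any locally integrable set-point implies
$$\operatorname{dist}(\theta(0),\Delta_\Pi)\le c_0\|p\|\,e^{\Lambda T}.\tag{5}$$
Thus, from any initial phases outside the null set $\Delta_\Pi$, restoration is impossible at $p=0$, and its time diverges as $p\to0$. This holds even with full information and unlimited set-points.

*Proof:* *Step 1: Sufficiency.* Lemmas 5(a) and 6 give $\{0\}\times\mathcal W_0\times H\subset\mathcal S$. Let $K'\subset\mathcal W_0\times H$ be a compact neighborhood of $K$. Since $\mathcal S$ is open, it contains $\{\|p\|\le\varepsilon\}\times K'$ for some $\varepsilon>0$.

Cover this compact set by finitely many of the neighborhoods in (S1). Assign to each pair the schedule from the first neighborhood that contains it. This is the selection rule, and its schedules satisfy uniform bounds.

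The velocity of the state is bounded for $\|p\|\le\varepsilon$ and $u\in U$. A short enough probe from Lemma 7 therefore takes $K$ into $K'$. Algorithm 1 then has the stated properties.

*Step 2: Radial grids.* At $p=0$ and $u=0$, the phase dynamics are a gradient flow of $-\sum_{j<k}a_{jk}\cos(\theta_j-\theta_k)$. On a tree, the line angles are coordinates modulo rotation. The critical points have each line angle equal to $0$ or $\pi$. They are finite in number and nondegenerate, and every trajectory converges to one of them. Each, except the one with all angles zero, has an unstable direction, so its stable manifold is a null set. Hence $\mathcal A_0$ is dense.

*Step 3: Necessity.* Suppose $\theta(T)=\theta^*(p)+c\mathbf 1$ in a lift to $\mathbb R^n$. Let $\tilde\theta$ solve the zero-load equation with the same set-points and with $\tilde\theta(T)=c\mathbf 1$. The fields $f^0$ and $\partial_b$ are tangent to $\Delta_\Pi$, so $\tilde\theta(0)\in\Delta_\Pi$.

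Put $\Lambda=2\max_j\sum_kw_{jk}$. The difference $e=\theta-\tilde\theta$ satisfies
$$\|\dot e\|\le\Lambda\|e\|+\|D^{-1}p\|,\qquad\|e(T)\|=\|\theta^*(p)\|=O(\|p\|).$$
Gronwall's inequality, applied backward in time, gives (5). ∎

**Remark 1:** At $p=0$, the phase equation is a Kuramoto network of identical natural frequencies. Lemmas 2 and 4, together with the invariance of $\Delta_\Pi$, show that it is small-time locally controllable at synchrony from $\mathcal B$ if and only if it is separated.

**Remark 2:** Theorem 1(a) is an existence result. Its constants come from compactness and are not explicit, and robustness to noise or parameter error is not claimed. The set-points stay in $U$, but SoC and actual output are unconstrained during the transient. Undamped load buses, which [1] allows, are not covered.

### D. General Loads and Optimal Settling Time

In this subsection, schedules may depend on the load and the full initial state.

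**Theorem 2:** Consider (1) on any grid, possibly with only one battery.

(a) There is an open set of feasible loads, of full measure among them, at which every compact subset of $\mathcal W_p\times H$ is uniformly restorable.

(b) Suppose the grid is not separated, and let $K\subset\mathcal A_0\times H$ be compact with nonempty interior. For almost every $\hat p\in\mathbb R^n$, the optimal worst-case restoration time over $K$ at the load $\epsilon\hat p$ is $\Theta(\log(1/\epsilon))$ as $\epsilon\downarrow0$.

*Proof:* *Step 1: A nonzero determinant.* Number the buses so that bus $1$ is a battery and every other bus has a neighbor of smaller index. Let $e_1$ be the first unit vector, and put
$$M=D^{-1}L(\theta),\qquad\kappa(\theta)=\det[e_1,Me_1,\dots,M^{n-1}e_1].$$
By the Hautus test, $\kappa\neq0$ exactly when no nonzero solution of $Lv=\lambda Dv$ has $v_1=0$. The function $\kappa$ is entire on $\mathbb C^n$. To show that it does not vanish identically, take the imaginary phases $\theta_j=\mathrm i\,t2^{-j}$ and let $t\to\infty$.

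The line weights become $c_{jk}=a_{jk}\cosh(t(2^{-j}-2^{-k}))>0$. For $j<k$, the exponents $2^{-j}-2^{-k}$ are distinct and lie in $[2^{-j-1},2^{-j})$. List the lines by decreasing exponent. The ratio of each weight to the next tends to infinity. A line $(j,k)$ with $1<j<k$ comes after the line from $j$ to a smaller neighbor. So every initial segment of the list forms a connected subgraph containing bus $1$.

Suppose that along a sequence $t\to\infty$ there are real solutions of $Lv=\lambda Dv$ with $v_1=0$ and $\|v\|=1$. Then $\lambda>0$ and $\sum_jD_jv_j=0$. Pass to a subsequence on which $v\to\bar v$ and every ratio $c_{jk}/\lambda$ converges in $[0,\infty]$.

The lines with infinite limit form an initial segment of the list. Only the next line can have a finite positive limit. Let $\mathcal V_0$ consist of bus $1$ and the endpoints of that segment. The identity
$$\sum_{j<k}(c_{jk}/\lambda)(v_j-v_k)^2=v^TDv$$
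gives $\bar v=0$ on $\mathcal V_0$. The equation $D_jv_j=\sum_k(c_{jk}/\lambda)(v_j-v_k)$ gives $\bar v_j=0$ at every bus whose lines all have limit zero.

The next line has an endpoint in $\mathcal V_0$, so at most one bus remains. There $\bar v$ vanishes because $\sum_jD_j\bar v_j=0$. This contradicts $\|\bar v\|=1$.

*Step 2: Part (a).* The real zeros of $\kappa$ form a closed null set that is invariant under common rotation. The map $p\mapsto\theta^*(p)$ is a submersion into $\mathbf 1^\perp$. Hence the feasible loads with $\kappa(\theta^*(p))\ne0$ and distinct $p_j/D_j$ form an open set of full measure. Apply Lemmas 5(b) and 6, and (S1).

*Step 3: Part (b).* The lower bound follows from (5). For the upper bound, take $\hat p$ at which the lowest nonzero homogeneous Taylor term of $p\mapsto\kappa(\theta^*(p))$ does not vanish. Almost every $\hat p$ qualifies.

Let $\Gamma_\epsilon(\xi,\mu)$ be the deviation from $x^*(\epsilon\hat p)$ after $d$ unit pieces, given the initial deviation $\xi$ and the set-point offsets $\mu$. By the proof of Lemma 5(b), $J_\epsilon=\partial_\mu\Gamma_\epsilon(0,0)$ is onto for small $\epsilon>0$. Since $\det(J_\epsilon J_\epsilon^T)$ is analytic in $\epsilon$, there is a right inverse $J_\epsilon^+$ of norm $O(\epsilon^{-k})$ for some $k\ge1$. For small $\xi$ and $J_\epsilon^+z$, Taylor's formula gives
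$$\|z-\Gamma_\epsilon(\xi,J_\epsilon^+z)\|\le c_1\big(\|\xi\|+\epsilon^{-2k}\|z\|^2\big),$$
with $c_1$ independent of $\epsilon$.

Put $r=\epsilon^{2k}/(2c_1)$. If $\|\xi\|\le r/(2c_1)$, the map $z\mapsto z-\Gamma_\epsilon(\xi,J_\epsilon^+z)$ preserves the ball of radius $r$. By Brouwer's theorem it has a fixed point. This restores the grid in time $d$, with offsets of size $O(\epsilon^k)$.

It remains to reach a deviation of at most $r/(2c_1)$. At $p=0$, the uncontrollable eigenvalues of $A$ are nonzero by the proof of Lemma 5, hence negative. So the sampled linearization is stabilizable. One sampled linear feedback then contracts a fixed neighborhood of $x^*(\epsilon\hat p)$ at a fixed rate, for all small $\epsilon$.

By Lemma 6(a) at $p=0$, continuity and compactness, all states in $K$ can enter this neighborhood in bounded time, up to rotation. A further $O(\log(1/\epsilon))$ samples give the required deviation. ∎

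The last result shows that separation alone does not suffice at heavy load.

**Theorem 3:** Let the grid be radial, with one battery $b$.

(a) If it is a path with $b$ at one end, then at every feasible load every compact subset of $\mathcal A_p\times H$ is uniformly restorable.

(b) Otherwise, there are a feasible load and initial states arbitrarily close to $x^*(p)$ that no control restores while keeping all line angles in $[-\pi/2,\pi/2]$.

*Proof:* (a) If $Lv=\lambda Dv$ and $v$ vanishes at an end of the path, the equations force $v$ to vanish at each bus in turn. Apply Lemmas 5(b) and 6.

(b) Root the tree at $b$. Some bus $q$ has at least two children, with subtrees $S_1$ and $S_2$. Give the lines auxiliary weights $c_{jk}>0$, with Laplacian $L$. Let $v^i$ be the positive principal eigenvector of the submatrix of $D^{-1}L$ on $S_i$, extended by zero. Its eigenvalue is positive.

Rescale the weights in $S_2$, including its line to $q$, so that both eigenvalues equal $\lambda$. Choose $\gamma$ so that $v=v^1-\gamma v^2$ satisfies $(Lv)_q=0$. Then
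$$Lv=\lambda Dv,\qquad v_b=0,\qquad v^TD\mathbf 1=0 .$$

Scale all weights down, and $\lambda$ with them, until $\delta_{jk}=\arccos(c_{jk}/a_{jk})$ satisfies $\tan\delta_{jk}>\pi$ on every line. The tangent to the sine at $\delta_{jk}$ then lies above the sine on $[-\pi/2,\pi/2]$. On $[0,\pi/2]$ this is concavity, and on $[-\pi/2,0]$ the tangent is positive.

Orient each line $(j,k)$ so that $v_j\ge v_k$. Since the graph is a tree, we can choose $\theta^*$ with $\theta_j^*-\theta_k^*=\delta_{jk}$. The load $p=P(\theta^*)$ is feasible, and $L(\theta^*)=L$. While the line angles stay in $[-\pi/2,\pi/2]$, the function $z=v^TD(\theta-\theta^*)$ satisfies
$$\dot z=-\sum_{(j,k)}(v_j-v_k)\,a_{jk}\big[\sin(\theta_j-\theta_k)-\sin\delta_{jk}\big]\ \ge\ -v^TL(\theta-\theta^*)=-\lambda z .$$
So $z(0)>0$ implies $z(t)>0$ throughout, whereas $z=0$ on $\mathcal Z_p$. ∎

## IV. Case Studies

The following cases are worked out analytically.

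*Case 1: A uniform feeder.* Take a path of $n$ identical buses and lines, with one battery at position $m$. The Laplacian eigenvectors are $v_j=\cos\big((2j-1)k\pi/(2n)\big)$ for $0\le k<n$. The zero-load linearization is therefore uncontrollable exactly when $\gcd(2m-1,n)>1$ (cf. [7]).

Colour refinement first sorts the buses by distance from the battery. If the two sides differ in length, the end of the shorter side is split from its partner, and the splitting travels back to the battery. So the grid is separated unless the battery is at the exact center. For $n=105$, the linear test rejects 57 battery positions. Theorem 1 gives fixed-time restoration from all initial states, at all sufficiently light loads, for every position but one.

*Case 2: Inverters in parallel.* Let every inverter have its own line to a single damped load bus $l$. The grid is separated exactly when the numbers $a_{jl}/D_j$ are distinct among the renewable inverters. The test system of [1] lists equal droop coefficients and repeated line inductances. Its lossless, equal-voltage version with a damped load bus therefore falls under Theorem 1(b), however many batteries are added in parallel. An arbitrarily small change of the droop coefficients makes it separated.

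*Case 3: An obstruction without symmetry.* Join one battery by identical lines to all buses of an arbitrary network with equal constants $D_j$. The partition $\{\mathcal B,\mathcal N\}$ is balanced whatever the wiring inside $\mathcal N$. If $|\mathcal N|\ge2$, no settling time is valid for all light loads, even when the graph has no nontrivial automorphism.

## V. Conclusion

For lossless, damped droop networks, balanced partitions are the only obstruction to exact fixed-time frequency restoration and SoC balancing by batteries at light load, on compact subsets of the region of attraction. Without such a partition, battery measurements and finitely many events suffice. With one, the optimal settling time diverges logarithmically in almost every load direction. With known load and state, almost every feasible load can be restored exactly, although branching radial networks with one battery have exceptional loads. Explicit values of the constants, noisy measurements, lossy lines and undamped load buses remain open.
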